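\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Active learning with rejection through the lens of ranks:\\ a short proof of the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active learning saves labels by requesting them where the current classifier is unreliable. Denis, Hebiri, Ndjia Njike and Siebert choose this region by prescribing a rejection rate. Their main theorem gives an excess risk $\widetilde O(N^{-2/(d+1)})$ from $N$ labels in dimension $d$. We give a short elementary proof based on two observations. First, the algorithm computes at most $N$ cell estimates, so one exponential moment controls the whole run. Second, a misclassified point has a low confidence rank, so it cannot leave the uncertain region. We keep the original tuning and the three conventions used in the original proof, and we show that the rate can fail if any one of these conventions is dropped.
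\end{abstract}

\section{Introduction}

In many classification problems, instances are cheap and labels are expensive. \textit{Active learning} \citep{cohn} lets the learner decide where labels are requested. A common strategy is to maintain an \textit{uncertain region}, to sample only there, and to shrink it as the estimates improve. \citet{dhns} build this region by \textit{rejection}: they keep a prescribed mass of the points at which the classifier is least confident. Their Theorem~3.5 states that, with histogram estimators, this rule attains the optimal rate for Lipschitz regression functions up to logarithms.

This paper gives a simpler proof of that theorem. It uses no outside result beyond Markov's inequality and the usual formula for the excess risk. The statement needs some care, because the original proof relies on three conventions that the printed algorithm and assumptions do not imply. We prove the theorem under these same conventions, and show that it is false without them. All references to \citet{dhns} are to the arXiv text of 2022; we make no claim about the wording of the later journal version.

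Section~\ref{sec:background} discusses earlier work and says what is simplified. The algorithm and the theorem are in Section~\ref{sec:algo}. Section~\ref{sec:practical} examines the conventions, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:tech} and~\ref{app:proof} contain the entire proof of the theorem, and Appendix~\ref{app:examples} contains the counterexamples.

\section{Background}
\label{sec:background}

We recall the two lines of work behind the algorithm, then the existing analysis of their combination.

\subsection{Active learning}

Nonparametric minimax rates were obtained by \citet{castro} for smooth decision boundaries, and by \citet{minsker} for smooth regression functions. Minsker's algorithm samples where a confidence band contains the decision threshold. The histogram estimator and the geometric sampling schedule used below come from that paper. \citet{locatelli} and \citet{kpotufe} eliminate dyadic cells by means of confidence intervals. In all three algorithms a cell is discarded only when its own estimate passes a confidence test. Their analyses therefore do not cover a rule that discards a mass fixed in advance.

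\subsection{Classification with reject option}

Classifiers that may abstain go back to \citet{chow}, and plug-in versions were studied by \citet{herbei}. \citet{dh} prescribe the probability of abstaining by thresholding the distribution function of the score. What we call the rank of a point is this distribution function, restricted to the current region and evaluated at the score of the point.

\subsection{Active learning with reject option}

\citet{shekhar}, \citet{puchkin} and \citet{zhu} study active learners whose output may abstain. In \citet{dhns}, rejection only selects the sampling region. Their proof has four lemmas. The first bounds the uniform error by Bernstein's inequality and union bounds over cells and steps, with a constant that depends on the number of steps. The second bounds this number from both sides. The third compares the distribution functions of the true and estimated scores in order to locate the rejection threshold. The fourth splits the risk over the successive regions and sums the label requests. We know of no other proof for this algorithm.

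\subsection{Contributions}

\begin{itemize}
\item Each estimated cell receives at least one label on average, so the whole run contains at most $N$ estimates. A single use of Markov's inequality controls them all. No estimate of the number of steps is needed, so the second lemma above disappears.
\item A triangle inequality shows that mistakes have low rank. This gives an invariant: \emph{every mistake lies in the uncertain region}. It replaces the comparison of distribution functions, the thresholds and the splitting of the risk.
\item The same argument covers ties, grids that are not nested, and every growth factor $c_N>1$, whereas the original computations take $c_N=2$. It uses only the margin condition, rather than a bounded density of the score.
\end{itemize}

Several ingredients are borrowed. The general plan (accuracy, correctness, budget) and the closing geometric sum are those of \citet{minsker} and \citet{dhns}. The idea that the rejection rate should dominate the uniform error is due to the latter. The exponential moment is the method of \citet{chernoff}, and the passage from uniform error to excess risk is that of \citet[Lemma~5.1]{at}. Each is proved below in the form needed.

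\section{Active learning algorithm with rejection}
\label{sec:algo}

\subsection{Notations and definitions}

The pair $(X,Y)$ has law $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$. The law $\Pi$ of $X$ is known to the learner. Write
\[
\eta(x)=P(Y=1\mid X=x),\qquad \Delta=|\eta-\tfrac12|,\qquad f=\max(\eta,1-\eta)=\tfrac12+\Delta .
\]
The risk $R(g)=P(g(X)\ne Y)$ is minimized by $g^*=\one_{\{\eta\ge1/2\}}$, and
\begin{equation}
\label{eq:excess}
R(g)-R(g^*)=2\int_{\{g\ne g^*\}}\Delta\,d\Pi .
\end{equation}
To sample in a set $A$ means to draw fresh independent pairs from $P(\,\cdot\mid X\in A)$.

Fix a budget $N\ge2$, a level $\delta\in(0,\frac12)$ and a constant $c_N>1$. Put $\ell=\log(N/\delta)\log N$. The tuning of \citet{dhns} is
\begin{equation}
\label{eq:tuning}
\begin{gathered}
N_0=\lfloor\sqrt N\rfloor,\qquad N_{k+1}=\lfloor c_NN_k\rfloor,\qquad r_k=N_k^{-1/(d+2)},\\
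\varepsilon_0=1,\qquad \varepsilon_{k+1}=\min(1,\ell r_k).
\end{gathered}
\end{equation}
Let $\mathcal C_k$ be a fixed partition of $\mathcal X$ into equal cubes, called cells. Since $1/r_k$ need not be an integer, we allow any edge length in $[r_k/2,r_k]$. We delete from $\mathcal X$ the countably many cells of probability zero. This changes no risk, and every remaining cell has positive probability.

\subsection{Overall description of the algorithm}
\label{subsec:algo}

Start from $A_0=\mathcal X$. Step $k\ge0$ has a sample size $n_k$, equal to $\lfloor N_k\varepsilon_k\rfloor$ or to $\lfloor N_k\Pi(A_k)\rfloor$. \citet{dhns} use the first value in their algorithm and the second in their theorem; we allow either. The step runs as follows.
\begin{itemize}
\item Stop if $A_k$ is empty, if $n_k=0$, or if $n_0+\dots+n_k>N$.
\item Sample $n_k$ pairs in $A_k$ and compute from them an estimator $\hat\eta_k$ on $A_k$. Set the classifier to $\one_{\{\hat\eta_k\ge1/2\}}$ on $A_k$, and leave it unchanged elsewhere.
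\item With the score $\hat f_k=\frac12+|\hat\eta_k-\frac12|$, define the \emph{rank} of $x\in A_k$ and the rejected set by
\begin{equation}
\label{eq:rank}
\begin{aligned}
\rho_k(x)&=\Pi\big(\{z\in A_k:\hat f_k(z)\le\hat f_k(x)\}\big),\\
B_{k+1}&=\{x\in A_k:\rho_k(x)\le\varepsilon_{k+1}\}.
\end{aligned}
\end{equation}
\item Let $A_{k+1}$ be the union of the cells of $\mathcal C_{k+1}$ that meet $B_{k+1}$.
\end{itemize}
We denote by $L$ the last completed step and by $\hat g$ the final classifier.

This is the algorithm of \citet{dhns}, read with the conventions of their Appendix~A.
\begin{enumerate}
\item[(C1)] The rate $\varepsilon_k$ is a fraction of the whole space. Their Equation~(3.2) is printed with a probability conditional on $A_{k-1}$, but their proof takes $\Pi(A_k)=\varepsilon_k$.
\item[(C2)] The region $A_k$ is a union of cells of $\mathcal C_k$.
\item[(C3)] The strong density assumption gives each cell a probability of at least a constant times $r_k^d$.
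\end{enumerate}
A histogram score takes finitely many values, and $B_{k+1}$ is its largest sublevel set of probability at most $\varepsilon_{k+1}$. The original proof supposes that some sublevel set has probability exactly $\varepsilon_{k+1}$ and satisfies (C2). In that case this set equals both $B_{k+1}$ and $A_{k+1}$, and the two descriptions coincide. The description above remains meaningful when no such set exists.

\subsection{Theoretical guarantees}

\subsubsection{Assumptions}

We use the three assumptions of \citet{dhns}, with (C3) written out.

\begin{ass}[Smoothness]
\label{ass:smooth}
For some $s\ge0$ and all $x,z\in\mathcal X$, we have $|\eta(x)-\eta(z)|\le s\|x-z\|_\infty$.
\end{ass}

\begin{ass}[Strong density]
\label{ass:density}
The law $\Pi$ has a density whose nonzero values lie in an interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. As in \textup{(C3)}, there is $\mu>0$ such that
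\begin{equation}
\label{eq:cells}
\Pi(Q)\ge\mu r_k^d\qquad\text{for all $k$ and all $Q\in\mathcal C_k$ with $\Pi(Q)>0$.}
\end{equation}
\end{ass}

If the density is positive on the whole cube, \eqref{eq:cells} holds with $\mu=2^{-d}\mu_{\min}$.

\begin{ass}[Score regularity]
\label{ass:score}
The law of $f(X)$ has a density bounded by $C$.
\end{ass}

We only use this last assumption through the margin condition
\begin{equation}
\label{eq:margin}
\Pi(\Delta\le t)\le Ct\qquad(t\ge0).
\end{equation}

\subsubsection{Rates of convergence}

\begin{definition}[Histogram rule]
\label{def:hist}
Let $(X_i,Y_i)_{i\le n_k}$ be the sample of step $k$. On a cell $Q\in\mathcal C_k$ that meets $A_k$, set $\hat\eta_k=S_k(Q)/m_k(Q)$, where
\[
S_k(Q)=\sum_{i=1}^{n_k}Y_i\one_{\{X_i\in Q\}},\qquad m_k(Q)=n_k\frac{\Pi(Q)}{\Pi(A_k)} .
\]
\end{definition}

This is Definition~3.4 of \citet{dhns}. For $Q\subset A_k$, the number $m_k(Q)$ is the expected number of labels requested in $Q$ at step $k$, given the earlier steps.

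\begin{theo}
\label{theo:rate}
Under Assumptions~\ref{ass:smooth}--\ref{ass:score}, run the algorithm of Section~\ref{subsec:algo} with the tuning~\eqref{eq:tuning} and the histogram rule. It requests at most $N$ labels and, with probability at least $1-\delta$,
\[
R(\hat g)-R(g^*)\le K\log^2\Big(\frac N\delta\Big)\left(\frac{\log(N/\delta)\log N}{N}\right)^{\frac2{d+1}}=\widetilde O\big(N^{-\frac2{d+1}}\big).
\]
The constant $K$ depends only on $d,s,C,\mu,\mu_{\max}$ and $c_N$.
\end{theo}

This is Theorem~3.5 of \citet{dhns}, with the logarithms displayed. The exponent matches the lower bound of \citet{minsker} for Lipschitz regression functions under the margin condition~\eqref{eq:margin}.

\section{Practical considerations}
\label{sec:practical}

Nothing in this section is needed for the proof of Theorem~\ref{theo:rate}.

\subsection{Uncertain region}

To compute $B_{k+1}$, one sorts the cells of $A_k$ by score and adds up their probabilities. Neither $s$ nor $C$ is required, and ties need no randomization. If the partitions are nested, for instance dyadic, then $A_{k+1}=B_{k+1}$.

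\subsection{Illustrative examples}

In dimension one, Theorem~\ref{theo:rate} gives the rate $\widetilde O(N^{-1})$. The next result shows that none of (C1)--(C3) can simply be omitted.

\begin{prop}
\label{prop:examples}
Let $d=1$ and $c_N=8$, and make one of the following changes.
\begin{enumerate}
\item[(a)] The rate is conditional: in~\eqref{eq:rank}, $\varepsilon_{k+1}$ is replaced by $\varepsilon_{k+1}\Pi(A_k)$.
\item[(b)] Cells may be cut: $A_{k+1}$ is the part of $A_k$ of probability exactly $\varepsilon_{k+1}$ with the lowest scores, ties being broken from left to right.
\item[(c)] Condition~\eqref{eq:cells} is removed from Assumption~\ref{ass:density}.
\end{enumerate}
Then there are a fixed law $P$ satisfying the remaining assumptions and a sequence of pairs $(N,\delta)$, with $N\to\infty$ and $\delta\in[\frac14,\frac13]$, along which $R(\hat g)-R(g^*)\ge N^{-2/3}/5$ with probability tending to one.
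\end{prop}

\section{Conclusion and perspectives}
\label{sec:conclusion}

Prescribing the rejection rate is safe because mistakes have low rank and are therefore always reconsidered. This part of the argument is deterministic and does not depend on the estimator. To analyze other estimators, the main task is thus a uniform error bound on the data-dependent regions. Proposition~\ref{prop:examples}(b) shows that the boundaries of these regions need attention.

\appendix
\section*{Appendix}

\section{Technical result}
\label{app:tech}

Put $\kappa=3^d\mu_{\max}/\mu\ge1$, $b=\sqrt{2\kappa/\mu}$ and $a=s+2b$. We may assume that
\begin{equation}
\label{eq:large}
N\ge4,\qquad br_0\le1,\qquad \log N\ge2Ca,\qquad (c_N-1)N_0\ge2 .
\end{equation}
These conditions exclude only a bounded range of $N$, independent of $\delta$. There the theorem holds with a large enough $K$, since the excess risk is at most one.

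The set $B_{k+1}$ is a union of cells $Q\in\mathcal C_k$, of total probability at most $\varepsilon_{k+1}$. The cells of $\mathcal C_{k+1}$ that meet such a $Q$ lie in a cube of edge $3r_k$, whose probability is at most $\kappa\Pi(Q)$ by~\eqref{eq:cells}. Hence $\Pi(A_k)\le\kappa\varepsilon_k$ for every $k$, and both choices of $n_k$ satisfy
\begin{equation}
\label{eq:nk}
\lfloor N_k\Pi(A_k)/\kappa\rfloor\le n_k\le\kappa N_k\varepsilon_k .
\end{equation}
Since $N_kr_k^d=r_k^{-2}$, any cell $Q\subset A_k$ of $\mathcal C_k$ has $N_k\Pi(Q)/\kappa\ge2(br_k)^{-2}\ge2$. The floor in~\eqref{eq:nk} then loses at most a factor two, so
\begin{equation}
\label{eq:m}
m_k(Q)\ge(br_k)^{-2}\ge1 .
\end{equation}

\begin{lem}[Accuracy of the whole run]
\label{lem:accuracy}
With probability at least $1-\delta$, for all $k\le L$ and all $x\in A_k$,
\[
|\hat\eta_k(x)-\eta(x)|\le t_k:=a\,r_k\log(N/\delta).
\]
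\end{lem}

\begin{proof}
Let $\mathcal I$ be the set of pairs $(k,Q)$ with $k\le L$, $Q\in\mathcal C_k$ and $Q\subset A_k$. By~\eqref{eq:m},
\[
|\mathcal I|\le\sum_{(k,Q)\in\mathcal I}m_k(Q)=\sum_{k\le L}n_k\le N .
\]
Condition on the steps before $k$, which determine whether $(k,Q)\in\mathcal I$. If so, they also determine $m=m_k(Q)$, and $S=S_k(Q)$ is binomial with mean $\nu=m\bar\eta_Q\le m$, where $\bar\eta_Q=\E[\eta(X)\mid X\in Q]$. For $u=\pm m^{-1/2}\in[-1,1]$,
\[
\E e^{u(S-\nu)}=e^{-u\nu}\Big(1+\frac{\nu}{n_k}(e^u-1)\Big)^{n_k}\le e^{\nu(e^u-1-u)}\le e^{\nu u^2}\le e .
\]
Thus $Z_{k,Q}=|S-\nu|/\sqrt m$ satisfies $\E e^{Z_{k,Q}}\le2e<6$, still conditionally. Taking expectations and summing gives
\[
\E\sum_{(k,Q)\in\mathcal I}e^{Z_{k,Q}}\le6\,\E|\mathcal I|\le6N .
\]
By Markov's inequality, with probability at least $1-\delta$ every $Z_{k,Q}$ is at most $\log(6N/\delta)\le2\log(N/\delta)$. For $x\in Q$, \eqref{eq:m} and Assumption~\ref{ass:smooth} then give
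\[
|\hat\eta_k(x)-\eta(x)|\le\frac{Z_{k,Q}}{\sqrt m}+|\bar\eta_Q-\eta(x)|\le2br_k\log(N/\delta)+sr_k\le t_k. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{theo:rate}}
\label{app:proof}

We work on the event of Lemma~\ref{lem:accuracy}; the rest is deterministic. Let $M_k$ be the set where the classifier after step $k$ differs from $g^*$.

\begin{lem}[Mistakes stay in the uncertain region]
\label{lem:invariant}
For every $k\le L$, we have $M_k\subset A_{k+1}\cap\{\Delta\le t_k\}$.
\end{lem}

\begin{proof}
We use induction on $k$. First, $M_k\subset A_k$. This is clear for $k=0$. For $k\ge1$ it holds because $M_{k-1}\subset A_k$ and step $k$ changes no label outside $A_k$.

Let $x\in M_k$. Then $\frac12$ lies between $\hat\eta_k(x)$ and $\eta(x)$, so both are within $t_k$ of $\frac12$. In particular $\Delta(x)\le t_k$. Moreover, every $z\in A_k$ with $\hat f_k(z)\le\hat f_k(x)$ satisfies
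\[
\Delta(z)\le|\hat\eta_k(z)-\tfrac12|+t_k\le|\hat\eta_k(x)-\tfrac12|+t_k\le2t_k .
\]
By~\eqref{eq:margin} and~\eqref{eq:large}, $\rho_k(x)\le\min(1,2Ct_k)\le\varepsilon_{k+1}$. Hence $x\in B_{k+1}\subset A_{k+1}$.
\end{proof}

\begin{proof}[Proof of the theorem]
If $A_{L+1}$ is empty, so is $M_L$, and the excess risk is zero. Otherwise $n_{L+1}\ge1$ by~\eqref{eq:m}, so the algorithm stopped because $n_0+\dots+n_{L+1}>N$. By~\eqref{eq:large}, $N_{k+1}\ge qN_k$ with $q=(1+c_N)/2>1$. The numbers $N_kr_k=r_k^{-(d+1)}$ therefore grow by a factor of at least $\sqrt q$ at each step. With~\eqref{eq:nk} and~\eqref{eq:tuning}, this gives
\[
\frac N2\le N-n_0<\sum_{k=0}^{L}n_{k+1}\le\kappa c_N\ell\sum_{k=0}^{L}N_kr_k\le\frac{\kappa c_N\,\ell}{1-q^{-1/2}}\;r_L^{-(d+1)} .
\]
So $r_L^{d+1}\le c\,\ell/N$, where $c=2\kappa c_N/(1-q^{-1/2})$. Finally, by~\eqref{eq:excess}, Lemma~\ref{lem:invariant} and~\eqref{eq:margin},
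\[
R(\hat g)-R(g^*)\le2t_L\,\Pi(\Delta\le t_L)\le2Ct_L^2\le2Ca^2\log^2\Big(\frac N\delta\Big)\Big(\frac{c\,\ell}{N}\Big)^{\frac2{d+1}}. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

Take $N=2^{6j}$ with $j\to\infty$. Then $r_k=2^{-j-k}$, and we let $\mathcal C_k$ consist of the dyadic intervals of that length. The regions $A_k$ decrease, so a point that leaves them keeps its label. For large $j$ we have $\varepsilon_{k+1}=\ell r_k$, and the budget covers steps $0$ and $1$.

Given the earlier steps, the value of $\hat\eta_k$ on $Q$ has variance at most $1/m_k(Q)$, and there are at most $1/r_k$ cells. By Chebyshev's inequality, the following holds for $k\in\{0,1\}$ with probability tending to one:
\begin{equation}
\label{eq:cheb}
\begin{gathered}
\text{$\hat\eta_k$ is within $0.01$ of its conditional mean}\\
\text{on every cell with $m_k(Q)\ge r_k^{-2}/2$.}
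\end{gathered}
\end{equation}
In each example $\Pi$ is uniform on an interval and $\eta$ is affine and not constant, so the remaining assumptions hold.

\paragraph{(a) Conditional rates.}
Let $\Pi$ be uniform on $[0,1]$ and $\eta(x)=\frac12+\frac12(x-\frac13)$. Up to step $1$, the classifier is constant on each cell of $\mathcal C_1$. The point $\frac13$ is at distance at least $r_1/3$ from both ends of its cell. So the classifier is wrong on an interval of length $r_1/3$ with endpoint $\frac13$. Later steps act only on $A_2$, and $\Pi(A_2)\le\varepsilon_1\varepsilon_2=o(r_1)$. The excess risk is thus at least
\[
\int_0^{r_1/3}v\,dv-o(r_1^2)=\Big(\frac1{72}-o(1)\Big)N^{-1/3}.
\]

\paragraph{(b) Cut cells.}
Let $\Pi$ be uniform on $[0,1]$ and $\eta(x)=0.6+x/20$, so that $g^*=1$. For large $N$, we can choose $\delta\in[\frac14,\frac13]$ such that $\varepsilon_1/r_1=2\ell$ has fractional part $\frac12$. Then $A_1$ consists of whole cells of $\mathcal C_1$ and of one half cell $H$. All cells meeting $A_1$ have $m_1(Q)\ge r_1^{-2}/2$.

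The conditional mean of $\hat\eta_1$ lies in $[0.6,0.65]$ on $A_1\setminus H$ and in $[0.3,0.325]$ on $H$. Under~\eqref{eq:cheb}, the score is at most $0.66$ on $A_1\setminus H$ and at least $0.665$ on $H$. Since $\varepsilon_2=\varepsilon_1/2<\Pi(A_1\setminus H)$, the set $H$ leaves with label $0$. This costs at least $0.2\,\Pi(H)=N^{-1/6}/20$.

\paragraph{(c) Cells of small probability.}
Keep $\eta$ as in (b). Let $\Pi$ be uniform on $[0,\theta]$, where $\theta=\frac12+\sum_{i\ge1}2^{-4^i}$, and let $j$ run through the powers of $4$. The cell $Q\in\mathcal C_0$ containing $\theta$ satisfies $r_0^4\le\Pi(Q)\le4r_0^4$. With probability at least $1-4r_0$, it receives none of the $N_0=r_0^{-3}$ initial points. It then has estimate $0$ and score $1$.

Every other cell has $m_0\ge r_0^{-2}$, and hence a score of at most $0.66$ under~\eqref{eq:cheb}. So $Q$ has rank $1>\varepsilon_1$ and leaves with label $0$. This costs at least $0.2\,r_0^4=N^{-2/3}/5$. \qed

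\end{document}
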